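# The estimation of residual variance and covariance in nonparametric regression with a multistage design

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A regression function in a known Hölder or Sobolev class is observed with normal errors at $n$ design points. The points are chosen in $B$ stages, each in the light of earlier responses. For every $B\ge2$ we find the exact order of the amount by which the minimax risk for the residual variance, under the least favourable design rule, exceeds its parametric value. The lower bound covers all estimators and holds even when the rule is known. For bounded curves with bounded integrated squared second derivative, a single interim look raises the relative excess from $O(n^{-7/9})$ to order $n^{-7/10}$.

We also find, for every $B$, the minimax rate for the residual covariance of two Hölder regressions with exponents $s_1\le s_2$ in $d$ dimensions. In some cases a factor $\log n$ is left undetermined. With a fully sequential design, root-$n$ estimation of the covariance is possible if $s_2>d/2$ and impossible if $s_2<d/2$, whatever the value of $s_1$.

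*Some key words:* Degrees of freedom; Feedback; Minimax; Partial linear model; Second-order efficiency; Sequential design.

## 1. INTRODUCTION

### 1·1. *The regression problem*

Suppose that responses at points $t_1,\dots,t_n$ of $[0,1]^d$ follow the model
$$Y_i=g(t_i)+\varepsilon_i\quad(i=1,\dots,n),\tag{1·1}$$
where $g$ is smooth and the errors are independent $N(0,\sigma^2)$. Buckley, Eagleson & Silverman (1988) studied the estimation of $\sigma^2$ for a fixed design on the line, subject to $\int (g'')^2\le C$. They found the minimax member of a natural class of quadratic estimators. Its maximum mean squared error is
$$2n^{-1}\sigma^4\{1+O(n^{-7/9})\},\tag{1·2}$$
so that ignorance of the curve costs about $n^{2/9}$ degrees of freedom. The estimator is essentially the residual sum of squares about an undersmoothed curve, divided by a trace which corrects exactly for the fitting.

That correction relies on the design being independent of the errors. Many studies are instead run in stages, with later design points placed after earlier responses have been seen. The trace then need not equal the expectation it is meant to represent. We ask how accurately $\sigma^2$ can still be estimated, and how the answer depends on the number of stages.

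### 1·2. *Estimating the variance*

For designs independent of the errors the theory is well developed. Hall & Marron (1990) obtained second-order results for kernel estimators. On a regular grid with Hölder exponent $s$, the minimax root mean squared error has order $n^{-1/2}+n^{-2s/d}$ (Wang et al., 2008; Cai, Levine & Wang, 2009). Random designs permit faster rates (Shen et al., 2020; Aronow & Lopatto, 2026; Dobriban et al., 2026). For a residual covariance, the boundary $s_1+s_2=d/2$ for root-$n$ estimation is familiar from the work of Robins et al. (2008).

For sequential designs, Lai & Wei (1982) gave conditions under which the residual mean square in a linear model is consistent. Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) showed that feedback can make regression coefficients harder to estimate. Shin, Ramdas & Rinaldo (2020) examined the bias of the sample variance in bandit experiments by simulation. These papers do not determine the minimax risk for $\sigma^2$.

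Our conclusion is that, at worst, the degrees of freedom for the curve must be paid afresh at every stage, although the curve never changes. This remains so until the stages are numerous enough that it is cheaper to predict each response from its predecessors. For a covariance, prediction alone does not give our upper bound, and we use a further recursive correction.

## 2. MAIN RESULTS

### 2·1. *Classes of curves and designs*

This section states and discusses the results; the proofs occupy § 3.

For $s>0$, the Hölder class consists of functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $C$, those of the highest order being Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $C$. For an integer $s>d/2$, the Sobolev class is defined by
$$\sum_{|a|=s}\int (D^ag)^2\le C,\qquad \sup|g|\le C.$$
We write $\mathcal G_s$ for either class. With $d=1$ and $s=2$ the Sobolev class is that of Buckley et al. (1988), with a bound on $g$ added.

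The variance lies in a fixed interval $[v_-,v_+]$, where $0<v_-<v_+<\infty$. The letters $c$ and $K$ denote positive constants that depend only on this interval, $C$, $d$ and the smoothness, and may change from line to line. Statements for large $n$ are uniform in $B$. We write $\|X\|=(EX^2)^{1/2}$, and $|\cdot|$ for Euclidean length.

Our estimators use two properties of $\mathcal G_s$, justified in § 3·1.

(i) For every $\epsilon>0$ the class has an $\epsilon$-net, in the uniform norm, with at most $\exp(K\epsilon^{-d/s})$ members.

(ii) For any $m$ design points and any $\nu>0$ there is a subspace of $\mathbb R^m$, of dimension at most $\nu$, whose squared distance from the vector of values of any $g\in\mathcal G_s$ is at most $Km\nu^{-2s/d}$.

A *$B$-stage rule* takes the $n$ observations in at most $B$ consecutive groups. The size and design points of each group are measurable functions of the observations in earlier groups, and possibly of an independent randomization. Thus $B=1$ is a fixed or random design and $B=n$ is fully sequential. The estimator may use the responses, the design points and the division into stages.

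Define
$$R^+=\inf_{\hat\sigma^2}\ \sup_{\rm rule}\ \sup_{g,\sigma^2}\|\hat\sigma^2/\sigma^2-1\|,\qquad R^-=\sup_{\rm rule}\ \inf_{\hat\sigma^2}\ \sup_{g,\sigma^2}\|\hat\sigma^2/\sigma^2-1\|,$$
where the infima are over all estimators and the rules have $B$ stages. In $R^-$ the analyst knows the rule, and so $R^-\le R^+$. If $g$ were known, the mean square of the errors would have risk $(2/n)^{1/2}$.

### 2·2. *The minimax risk for the variance*

**THEOREM 2·1.** *In model* (1·1), *with $g\in\mathcal G_s$, $\sigma^2\in[v_-,v_+]$ and $2\le B\le n$, put*
$$\nu_1=n^{d/(2s+d)},\qquad \nu=\max\Big[\nu_1,\ \min\big\{(n^{3/2}/B)^{d/(2s+d)},\ n/B\big\}\Big].\tag{2·1}$$
*Then, for all large $n$,*
$$(2/n)^{1/2}+c\,\nu^{-2s/d}\ \le\ R^-\ \le\ R^+\ \le\ (2/n)^{1/2}+K\nu^{-2s/d}.$$

In particular, the minimax risk is asymptotic to $(2/n)^{1/2}$ if and only if
$$s>d/2\quad\text{or}\quad B=o(n^{1-d/(4s)}).$$

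Two estimators between them attain the upper bound.

When $\nu>\nu_1$ we use the *stagewise estimator*. In each stage take the subspace in (ii) of dimension at most $\nu/2$, and form an orthonormal basis of contrasts orthogonal to it. List the contrasts in order of stage, and average the squares of the first $N=\lceil n-B\nu/2\rceil$. The separate analysis of batches was used for a different purpose by Zhang, Janson & Murphy (2020).

When $\nu=\nu_1$ we use the *recursive estimator* $n^{-1}\sum(Y_i-\hat g_i)^2$, in the spirit of Brown, Durbin & Evans (1975). Here $\hat g_i$ is the weighted mean of $f(t_i)$ as $f$ runs over the net in (i) with $\epsilon=\nu_1^{-s/d}$. The weights are proportional to
$$\exp\Big[-\kappa\sum_{l<i}\{Y_l-f(t_l)\}^2\Big],\qquad \kappa=1/\{4\max(v_+,C^2)\}.\tag{2·2}$$

### 2·3. *Comparison with a fixed design and with estimation of the curve*

For $d=1$ and $s=2$, Theorem 2·1 says that the minimax relative mean squared error is $2n^{-1}(1+\Delta)$, where
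$$\Delta\asymp n^{-7/10}\min(B,n^{1/2})^{4/5}\qquad(B\ge2).\tag{2·3}$$
For $B=1$ the bound (1·2) can be attained uniformly over designs; see § 3·2. The second-order rate therefore changes as soon as one interim look is allowed. In the two-stage rule that proves this, the look yields a single binary decision.

The reason is as follows. With a fixed design a bias $b$ adds $b^2$ to the mean squared error. With two stages, the decision whether to sample where the curve causes bias can be correlated with the sampling error of the first stage. This adds a term of order $bn^{-1/2}$. We show in § 3·3 that no estimator can remove this term without giving up further degrees of freedom.

Minimax estimation of the curve itself uses about $\nu_1=n^{1/5}$ basis functions (Speckman, 1985). Buckley et al. (1988) found that the variance calls for slightly more, about $n^{2/9}$. Our two-stage estimator uses about $n^{3/10}$ in each stage. The number per stage then falls as $B$ increases, and returns to $n^{1/5}$ when $B$ reaches $n^{1/2}$.

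### 2·4. *The covariance of two responses*

Now suppose that two responses are recorded at each design point,
$$Y_{li}=g_l(t_i)+\varepsilon_{li}\quad(l=1,2).\tag{2·4}$$
The error pairs are independent $N(0,\Sigma)$, and $\Sigma=(\sigma_{lm})$ has eigenvalues in $[\frac12,2]$. The rule may use both responses.

**THEOREM 2·2.** *In model* (2·4), *let $g_1$ and $g_2$ range over Hölder classes with exponents $s_1\le s_2$. For $1\le B\le n$ put*
$$r=n^{-1/2}+\min\big\{(B/n)^{(s_1+s_2)/d},\ n^{-(s_1+s_2)/(2s_1+d)}\big\}.$$
*The following hold for all large $n$.*

(a) *There is an estimator with $\|\hat\sigma_{12}-\sigma_{12}\|\le Kr$ for all parameter values and all $B$-stage rules. If $s_2=d/2$ the bound is $Kr\log n$.*

(b) *There is a $B$-stage rule under which every estimator of $\sigma_{12}$ has, at some parameter value, an error of at least $cr/\log n$ with probability at least $\frac14$. The factor $\log n$ may be omitted if $s_1\ge\frac12$, if $s_1=s_2$, or if $s_2\ge d/2$.*

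If $s_2>d/2$, root-$n$ estimation thus survives any amount of feedback. If $s_2<d/2$ and $B\asymp n^b$, it is possible if and only if
$$(1-b)(s_1+s_2)\ge d/2.$$

The mean product of two sequences of recursive residuals has a bias bounded by the product of the prediction errors, as in Chernozhukov et al. (2018). That bound is $O(n^{-1/2})$ only when $s_1s_2\ge d^2/4$. To do better, we adjust the residuals of the rougher response so that they are nearly orthogonal to every possible $g_2$.

Let $\nu_1$ and $\hat g_i$ be as in § 2·2, for the first response and with $s=s_1$. Let $x(t)$ be the vector of piecewise polynomials defined in § 3·2, and put $\gamma=\nu_1/(4n)$. Starting from $S_0=0$, compute
$$u_i=S_{i-1}^{\rm T}x(t_i),\qquad r_i=Y_{1i}-\hat g_i-\gamma u_i,\qquad S_i=S_{i-1}+r_ix(t_i),$$
and set
$$\hat\sigma_{12}=n^{-1}\sum r_iY_{2i}.\tag{2·5}$$
The device of steering forecasts so that such a sum $S_i$ stays small comes from defensive forecasting (Vovk, 2007). The small step $\gamma$ preserves the order of the prediction error, which is also needed here.

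The theorem carries over to the partial linear model.

**COROLLARY 2·1.** *Suppose that*
$$X_i=g_X(t_i)+\eta_i,\qquad Y_i=\beta X_i+g_0(t_i)+\zeta_i,$$
*where $|\beta|\le1$ and the errors are independent, centred and normal, with constant variances in $[\frac12,2]$. Let $g_X$ and $g_0$ range over Hölder classes with exponents $s_1$ and $s_2$, in either order. Then $\beta$ can be estimated with error $O_p(r)$, or $O_p(r\log n)$ if $s_2=d/2$, uniformly over parameter values and $B$-stage rules for the $t_i$. Part* (b) *of Theorem* 2·2 *holds for $\beta$.*

## 3. TECHNICAL DETAILS

### 3·1. *Preliminaries*

We first collect facts about $\mathcal G_s$ and two martingale lemmas. The upper bounds follow in § 3·2. Sections 3·3 and 3·4 construct unfavourable rules, and § 3·5 completes the proofs.

Property (i) is due to Kolmogorov & Tikhomirov (1959) for Hölder classes. It is due to Birman & Solomyak (1967) for any ball of the Sobolev space $W_2^s$ with $s>d/2$.

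For Hölder classes, (ii) follows by piecewise Taylor approximation on equal cubes; for bounded $\nu$ the zero subspace suffices. The Sobolev class lies in a Hilbert ball of $W_2^s$. The image of this ball under $g\mapsto m^{-1/2}\{g(t_i)\}$ is an ellipsoid, with semi-axes $b_1\ge b_2\ge\cdots$. It contains a $k$-dimensional ball of radius $b_k$, and so at least $2^k$ balls of radius $b_k/2$ are needed to cover it. By (i), $b_k\le Kk^{-s/d}$. The span of the first $\lfloor\nu\rfloor$ axes then satisfies (ii).

For the lower bounds we divide the unit cube into $p=k^d$ equal cells, with corners $j/k$. A function has *shape* $F$ on cell $j$ if it equals $F(kt-j)$ there. All our shapes vanish outside $[\frac18,\frac78]^d$, so the resulting functions vanish at the origin. Rescaling gives a third property.

(iii) If the shapes of $H$ have uniformly bounded Hölder norms of order $s$, then $\tau H\in\mathcal G_s$ whenever $0\le\tau\le cp^{-s/d}$.

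**LEMMA 3·1.** *Let $Z_j=\mu_j+\eta_j$ $(j=1,\dots,N)$ be adapted to a filtration, with $\mu_j$ predictable and $\eta_j$ conditionally $N(0,\sigma^2)$. Then*
$$\Big\|(N\sigma^2)^{-1}\sum Z_j^2-1\Big\|\le(2/N)^{1/2}+3(N\sigma^2)^{-1}\Big\|\sum\mu_j^2\Big\|.$$

*Proof.* Write $\sum(Z_j^2-\sigma^2)=M+\sum\mu_j^2$, where $M$ is a martingale with increments $\eta_j^2-\sigma^2+2\mu_j\eta_j$. Then
$$EM^2=2N\sigma^4+4\sigma^2E\sum\mu_j^2.\tag{3·1}$$
Hence $\|M\|\le\sigma^2(2N)^{1/2}+2E\sum\mu_j^2$, and the result follows from the triangle inequality. □

The next lemma adapts the standard argument for mixing over a net; see Yang & Barron (1999).

**LEMMA 3·2.** *Under any rule, the errors $e_i=g(t_i)-\hat g_i$ of the predictor* (2·2) *satisfy $\|\sum e_i^2\|\le K\nu_1$.*

*Proof.* For $f$ in the net put $\Delta_{fi}=g(t_i)-f(t_i)$. Let $W_i$ be the average over the net of
$$\exp\Big\{-\kappa\sum_{l\le i}(\Delta_{fl}^2+2\Delta_{fl}\varepsilon_l)\Big\}.$$
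The terms of $W_{i-1}$ are proportional to the weights (2·2). By the choice of $\kappa$,
$$E[\exp\{-\kappa(\Delta_{fi}^2+2\Delta_{fi}\varepsilon_i)\}\mid{\rm past}]\le\exp(-\tfrac12\kappa\Delta_{fi}^2)\le1-\tfrac14\kappa\Delta_{fi}^2 .$$
The weighted mean of $\Delta_{fi}^2$ is at least $e_i^2$, and so $E(W_i\mid{\rm past})\le W_{i-1}\exp(-\kappa e_i^2/4)$. Thus $W^*=W_n\exp(\kappa\sum e_i^2/4)$ has mean at most one, and Markov's inequality gives $\|\log_+W^*\|\le\surd2$.

Bound $W_n$ below by the term for an $f$ within $\epsilon$ of $g$. This gives
$$\tfrac14\kappa\sum e_i^2\le K\epsilon^{-d/s}+\kappa n\epsilon^2+2\kappa\Big|\sum\Delta_{fi}\varepsilon_i\Big|+\log_+W^*.$$
Now $\epsilon^{-d/s}=n\epsilon^2=\nu_1$, and the martingale sum has norm at most $K\nu_1^{1/2}$. □

### 3·2. *Proof of the upper bounds*

For the recursive estimator, Lemmas 3·1 and 3·2 bound the risk by $(2/n)^{1/2}+K\nu_1/n$. Since $\nu_1/n=\nu_1^{-2s/d}$, this settles the case $\nu=\nu_1$ of Theorem 2·1.

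If $\nu>\nu_1$, then $B\nu\le n$ and $B\nu n^{-3/2}\le\nu^{-2s/d}$. There are always at least $N\ge n/2$ contrasts. Take the past of a contrast to consist of all earlier stages, the design of its own stage, and the earlier contrasts of that stage. Lemma 3·1 then applies, and $\sum\mu_j^2\le Kn\nu^{-2s/d}$ by (ii). Also
$$(2/N)^{1/2}\le(2/n)^{1/2}+KB\nu n^{-3/2}.$$
This completes the upper bound in Theorem 2·1.

When $B=1$ the $\mu_j$ are constants given the design. By (3·1) the mean squared error is then $(2N\sigma^4+4\sigma^2|\mu|^2+|\mu|^4)/N^2$. For $d=1$ and $s=2$, a subspace of dimension at most $n^{2/9}$ gives the bound (1·2) for every design, as stated in § 2·3.

We turn to Theorem 2·2(a), where $\nu_1=n^{d/(2s_1+d)}$. Only an upper bound on the error variances will be used.

If $n/B\ge\nu_1$, take in each stage the sum of the subspaces given by (ii) for the two classes, each of dimension at most $n/(4B)$. Apply the first $\lceil n/2\rceil$ orthogonal contrasts to both responses, and average the products. The error is a martingale average of norm at most $Kn^{-1/2}$, plus the average of the products $\mu_{1j}\mu_{2j}$ of the contrast means. By the Cauchy–Schwarz inequality the latter is at most $K(B/n)^{(s_1+s_2)/d}$ in modulus.

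If $n/B<\nu_1$, we use (2·5). Let $J$ be the largest integer with $2^{Jd}\le\nu_1$, and put
$$q_j=2^{j(d/2-s_2)},\qquad Q=q_0+\dots+q_J.$$
The vector $x(t)$ has one entry for each $j\le J$, each dyadic cube $D$ of side $2^{-j}$, and each multi-index $a$ with $|a|<s_2$. If $t_D$ is the lower corner of $D$, the entry is
$$c\,(q_j/Q)^{1/2}\{2^j(t-t_D)\}^a\,1_D(t),$$
with $c$ chosen so that $|x(t)|\le1$.

Let $T_j$ be the piecewise Taylor approximation to $g_2$ at level $j$, with $T_{-1}=0$. On each cube of level $j$, the polynomial $T_j-T_{j-1}$ is bounded by $K2^{-js_2}$, and hence so are its coefficients in the rescaled monomials. Therefore $T_J=b^{\rm T}x$, where
$$|b|^2\le K\sum_j2^{jd}2^{-2js_2}Q/q_j=KQ^2.$$
The remainders $\rho_i=g_2(t_i)-T_J(t_i)$ satisfy $|\rho_i|\le K\nu_1^{-s_2/d}$.

Write $r_i=\varepsilon_{1i}+m_i$, where $m_i=e_i-\gamma u_i$ is predictable. Using $\gamma\le\frac14$ and $2e_iu_i\le e_i^2/\gamma+\gamma u_i^2$, we have
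$$E(|S_i|^2-|S_{i-1}|^2\mid{\rm past})\le2u_im_i+\sigma_{11}+m_i^2\le\sigma_{11}+2e_i^2/\gamma-\tfrac12\gamma u_i^2.$$
Summation and Lemma 3·2 give $E|S_n|^2+\frac12\gamma E\sum u_i^2\le Kn$. Thus
$$E|S_n|^2\le Kn,\qquad E\sum m_i^2\le K\nu_1.\tag{3·2}$$

Now
$$n(\hat\sigma_{12}-\sigma_{12})=\sum(r_i\varepsilon_{2i}-\sigma_{12})+\sum\varepsilon_{1i}\rho_i+b^{\rm T}S_n+\sum m_i\rho_i.$$
The first two sums are martingales of norm at most $Kn^{1/2}$. Applying (3·2) and the Cauchy–Schwarz inequality to the other two terms,
$$\|\hat\sigma_{12}-\sigma_{12}\|\le Kn^{-1/2}(Q+\nu_1^{1/2-s_2/d}).$$
Here $Q$ has order $\nu_1^{1/2-s_2/d}$, $\log n$ or $1$, according as $s_2$ is less than, equal to or greater than $d/2$. Since $n^{-1/2}\nu_1^{1/2-s_2/d}=n^{-(s_1+s_2)/(2s_1+d)}$, part (a) follows. □

### 3·3. *The degrees of freedom lost at each stage*

**PROPOSITION 3·1.** *Suppose that $2\le B\le n^{1/2}$, and that $\nu\ge\nu_1$ satisfies $B\nu\le n$ and $B\nu n^{-3/2}\le\nu^{-2s/d}$. Then $R^-\ge(\frac12n-cB\nu)^{-1/2}$ for all large $n$.*

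*Proof.* Write $v=\sigma^2$. Let $v_0$ and $w_0$ be the midpoint and half-length of $[v_-,v_+]$, and restrict $v$ to
$$|v-v_0|\le w_0B^{-1/2}.\tag{3·3}$$

*Step 1: the curves and the rule.* Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $p$ be the largest $d$th power not exceeding $\nu/2$, and define
$$m=\Big\lfloor\frac{n_2}{p(B-1)}\Big\rfloor\ge1,\qquad\tau^2=c_0B\nu n^{-3/2},\qquad\lambda=m\tau^2,\qquad A=n\tau^2.$$
The small constant $c_0$ is fixed in Step 3, and until then $K$ does not depend on it. The assumptions give
$$\lambda\le Kc_0n^{-1/2},\qquad B\lambda\le Kc_0,\qquad A\lambda\le Kc_0,\qquad\tfrac14A\le p(B-1)\lambda\le A.\tag{3·4}$$

Choose smooth shapes $F_0$ and $F_1$ such that, on $[\frac14,\frac34]^d$, $F_0=1$ and $F_1$ takes every value in $[-1,1]$. For independent symmetric signs $\theta_j$, let $g_\theta$ have shape $\tau(\theta_jF_0-F_1)$ on cell $j$. By (iii), $g_\theta\in\mathcal G_s$ when $c_0$ is small. For each $u\in[-1,1]$ there is a point of cell $j$, not depending on $\theta$, at which $g_\theta=\tau(\theta_j-u)$. We call it the point with *setting* $u$.

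The first stage takes $n_1$ observations at the origin; let $\hat v$ be their mean square. According to the value of $\hat v$, in a way specified in Step 4, the rule then becomes idle or active. If idle, it takes all remaining observations at the origin.

If active, it takes $m$ observations in every cell at each of the next $B-1$ stages, and any left over at the origin in the last stage. The setting in cell $j$ is
$$u=\tanh(Z/v_0),\qquad Z=\tau\sum(Y_i+\tau u_i),$$
where the sum is over the observations from earlier stages in that cell, and the $u_i$ are their settings.

*Step 2: the active branch contains signal that is hard to detect.* On this branch, let $f_0$ be the density of the last $n_2$ responses when $g=0$. Let $f_1$ be their density when $g=g_\theta$, averaged over $\theta$. Both depend on $v$.

Under $f_1$ we have $Y_i+\tau u_i=\tau\theta_j+\varepsilon_i$. Hence the $\theta_j$ are independent given the past, with means $\bar\theta=\tanh(Z/v)$, and $E_1Z^2\le KB\lambda$. By (3·3) and (3·4), for small $c_0$,
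$$E_1(\theta_j-u)^2\ge1-E_1\bar\theta^2\ge\tfrac12,\qquad E_1(\bar\theta-u)^2\le(v^{-1}-v_0^{-1})^2E_1Z^2\le K\lambda.$$
The total signal $G=\sum g(t_i)^2$ therefore satisfies
$$G\le4A,\qquad E_1G\ge A/8.\tag{3·5}$$

Consider the $m$ responses in one cell at one stage, conditionally on the past. The $\chi^2$ divergence of their law under $f_1$ from that under $f_0$ is
$$E\exp\{\lambda(\theta'-u)(\theta''-u)/v\}-1\le\lambda(\bar\theta-u)^2/v+16\lambda^2/v^2,$$
where $\theta'$ and $\theta''$ are independent draws from the posterior of $\theta_j$. We have used $e^x\le1+x+x^2$ for $|x|\le1$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so the chain rule gives
$${\rm KL}(f_1,f_0)\le Kp(B-1)\lambda^2\le KA\lambda.\tag{3·6}$$

*Step 3: information in a mixture.* Given $v$, let $g=g_\theta$ with probability $q(v)\in[\frac14,\frac34]$, and $g=0$ otherwise. The first stage carries no information about $g$. On the active branch the remaining responses thus have density $f=(1-q)f_0+qf_1$, and expectations in this step refer to this mixture. Its score for $v$ is $U+q'V$, where
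$$U=\{(1-q)\partial_vf_0+q\,\partial_vf_1\}/f,\qquad V=(f_1-f_0)/f.$$

With sums over the last $n_2$ observations, put
$$S^*=\Big(\sum\varepsilon_i^2-n_2v\Big)\Big/(2v^2),\qquad S=\Big(\sum Y_i^2-n_2v\Big)\Big/(2v^2).$$
Since $S^*$ is the score when $g$ is known, $U=E(S^*\mid Y)$. Hence
$$EU^2\le n_2/(2v^2).\tag{3·7}$$
Since $f\ge(f_0+f_1)/4$, (3·6) gives
$$EV^2\le8\int(f_1^{1/2}-f_0^{1/2})^2\le8\,{\rm KL}(f_1,f_0)\le KA\lambda.$$

Next, $E(SV)=E_1S-E_0S=E_1G/(2v^2)$. Also $2v^2(S-S^*)=G+2\sum g(t_i)\varepsilon_i$, so that
$$\|S-U\|\le\|S-S^*\|\le K(A+A^{1/2}).$$
Consequently
$$|E(UV)-E_1G/(2v^2)|\le KA\{(A\lambda)^{1/2}+\lambda^{1/2}\}\le Kc_0^{1/2}A.$$
In view of (3·5), we can now fix $c_0$ so small that, throughout (3·3),
$$cA\le E(UV)\le KA,\qquad EV^2\le KAn^{-1/2}.\tag{3·8}$$

*Step 4: the interim look.* For a small constant $\omega>0$ put
$$q(v)=\tfrac12+\tfrac14\cos(\omega n^{1/2}v),\qquad\xi(v)=\sin(\omega n^{1/2}v),$$
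so that $q'=-\frac14\omega n^{1/2}\xi$. Let the rule become active exactly when $\xi(\hat v)\ge0$, and let $P(v)$ be the probability of this event. Checking the possible signs shows that
$$1\{\xi(\hat v)\ge0\}\,\xi(v)\ge\xi(v)_+-|\xi(\hat v)-\xi(v)|.$$
Since $E|\hat v-v|\le Kn^{-1/2}$, it follows that $P(v)\xi(v)\ge\xi(v)_+-K\omega$.

The Fisher information $I(v)$ in all $n$ responses is that of the first stage plus the expected conditional information in the rest. By (3·7) and (3·8),
$$I(v)\le\frac n{2v^2}+P(v)\{2q'E(UV)+q'^2EV^2\}\le\frac n{2v^2}-\omega n^{1/2}A\{c\,\xi(v)_+-K\omega\},$$
where $c$ and $K$ do not depend on $\omega$.

Let $h$ be the squared cosine density on the interval (3·3), vanishing at its ends. Then $\int h'^2/h\le KB$. Because $B\le n^{1/2}$, the number of periods of $\xi$ in the interval tends to infinity, and so $\int h\xi_+\to1/\pi$. Fix $\omega$ sufficiently small. Since $n^{1/2}A=c_0B\nu$ and $\nu\to\infty$, for large $n$ we have
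$$\int v^2(hI+h'^2/h)\,dv\le\tfrac12n-cB\nu.\tag{3·9}$$

We finish with the van Trees argument (Gill & Levit, 1995). Let $T$ be any estimator, truncated without loss to $[v_-,v_+]$. Let $f^*_v$ be the mixture density of all $n$ responses. Integration by parts gives
$$\iint(T-v)\,\partial_v(hf_v^*)\,dy\,dv=1.$$
By the Cauchy–Schwarz inequality and (3·9),
$$1\le(\tfrac12n-cB\nu)\int h(v)\,E_v(T/v-1)^2\,dv.$$
The integral is a Bayes risk, and so cannot exceed the maximum risk. □

### 3·4. *Disguising the curve as noise*

The next construction makes a rough curve almost indistinguishable from additional error. It combines moment matching, as used by Wang et al. (2008), with an idea from feedback coding (Schalkwijk & Kailath, 1966; Shayevitz & Feder, 2011). There the signal is repeatedly standardized under its current posterior distribution. Here the standardization must be achieved by moving the design point.

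Fix $s<d/2$. Put $\ell=\max(1,\lfloor1/s\rfloor)$ and $L=d\ell$, so that $L\ge2$. There is a map of $[0,1]$ onto $[0,1]^\ell$ that is Hölder continuous with exponent $1/\ell$ (Milne, 1980); for $\ell=1$ we take the identity. Apply it to each coordinate of $[\frac14,\frac34]^d$, rescale, extend and multiply by a smooth cut-off. For any prescribed $M$ this gives shapes $F_1,\dots,F_L$, with finite Hölder norms of order $s$, such that
$$(F_1,\dots,F_L)\ \text{takes every value in }[-M,M]^L.\tag{3·10}$$
The lexicographically first preimage provides a measurable choice of point.

**PROPOSITION 3·2.** *Let $s<d/2$, let $p$ be the smallest $d$th power with $p\ge2\lceil n/B\rceil$, and suppose that $B\delta\le c$. For large $n$ there are a nonrandomized $B$-stage rule and a random function $H$ on $p$ cells such that the responses*
$$Y_i=\delta^{1/2}H(t_i)+\varepsilon_i,\qquad\varepsilon_i\sim N(0,1),$$
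*have joint law within total variation distance $\frac12$ of $N\{0,(1+\delta)I_n\}$. The shapes of $H$ have Hölder norms of order $s$ at most $K(\log n)^{1/2}$. If $n\delta^{L+1}\le c$, they can be taken to have norms at most $K$.*

*Proof.* Suppose first that $n\delta^{L+1}\le c$. Let $z_l^*$ and $w_l^*$ be the nodes and weights of the $L$-point Gauss quadrature for $N(0,1)$, and let $\mu_k$ be the standard normal moments. The equations
$$\sum_{l=1}^Lw_lz_l^k=\mu_k\quad(k=1,\dots,L)\tag{3·11}$$
hold at $(w^*,z^*)$. Their Jacobian in $z$ is $(kw_lz_l^{k-1})$, which is nonsingular there because the nodes are distinct and the weights positive. Hence (3·11) has a continuous solution $z(w)$ on some ball $|w-w^*|\le\rho$. Choose $M$ in (3·10) to bound this solution.

Let $H$ have shape $F_{\theta_j}$ on cell $j$, where the labels $\theta_j$ are independent with distribution $w^*$. Whatever the rule, the likelihood factorizes over cells, so the labels remain independent given the data. Call a cell *live* if its current posterior vector $w$ satisfies $|w-w^*|\le\rho$.

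Divide the sample into $B$ stages of size at most $\lceil n/B\rceil$. At each stage, put the observations in distinct live cells, each at a point where $(F_1,\dots,F_L)=z(w)$. If fewer than $p/2$ cells are live, say that the rule *fails*, and take all further observations at the origin.

Let $\phi$ be the standard normal density and $\phi_l(y)=\phi(y-\delta^{1/2}z_l)$. An observation in a live cell has predictive density $\bar\phi=\sum w_l\phi_l$. It changes $w_l$ by $w_l(\phi_l-\bar\phi)/\bar\phi$. By convexity of the $\chi^2$ divergence, this change has mean square at most
$$\max_k\chi^2(\phi_l,\phi_k)\le e^{4M^2\delta}-1\le K\delta.$$
The posterior vector is a martingale, and each cell is visited at most $B$ times. Its final value therefore satisfies $E|w-w^*|^2\le KB\delta$. A cell that ceases to be live is never revisited. Applying Markov's inequality to each cell, and then to the number of such cells, bounds the probability of failure by $KB\delta$.

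Let $\psi$ be the $N(0,1+\delta)$ density, so that $\psi\ge\phi/2$. The Hermite expansion and (3·11) give
$$\chi^2(\bar\phi,\psi)\le2\int\frac{(\bar\phi-\psi)^2}{\phi}=2\sum_{k>L}\frac{\delta^k}{k!}\Big(\sum_lw_lz_l^k-\mu_k\Big)^2\le K\delta^{L+1},$$
because $|z_l|\le M$ and $\mu_k^2\le k!$.

Modify the law of the responses by drawing them from $\psi$ after failure. This changes it by at most $KB\delta$ in total variation. By the chain rule, the modified law has Kullback–Leibler divergence at most $Kn\delta^{L+1}$ from $N\{0,(1+\delta)I_n\}$. Pinsker's inequality finishes this case.

In general, take $M=2$ and $\Lambda=2(\log n)^{1/2}$. Let $H$ have shape $\theta_jF_1-\Lambda F_2$ on cell $j$, with the $\theta_j$ independent $N(0,1)$. Use distinct, predetermined cells within each stage. When $\theta_j$ has posterior $N(a,V)$, observe at a point where
$$F_1=V^{-1/2},\qquad\Lambda F_2=aV^{-1/2}.$$
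The predictive law is then exactly $N(0,1+\delta)$, and the observation divides $V$ by $1+\delta$. Thus $V\ge\frac12$ throughout, and the point exists provided $|a|\le\Lambda$. If this condition is violated, let the rule fail as before.

Each $a$ is a conditional mean of a standard normal variable, so Jensen's inequality for its moment generating function gives ${\rm pr}(|a|>\Lambda)\le2n^{-2}$. The probability of failure, or that some $|\theta_j|$ exceeds $\Lambda$, is therefore $O(n^{-1})$. Conditioning the prior on $\max|\theta_j|\le\Lambda$ gives the required $H$. □

### 3·5. *Completion of the proofs*

We use the usual two-point bound. Suppose that two mixtures are within $\frac12$ in total variation, and that the parameter of interest is constant on each, with values $\Delta$ apart. Then any estimator errs by at least $\Delta/2$, with probability at least $\frac14$, at some parameter value.

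*Lower bound in Theorem* 2·1. Put $B^*=\min(n^{1/2},n/\nu_1)$. If $B>B^*$ then $\nu=\nu_1$. Replacing $B$ by $\lfloor B^*\rfloor$ then reduces the set of rules and at most doubles $\nu$. We may therefore assume that $B\le B^*$. In that case $\nu$ equals the inner minimum in (2·1), and
$$B\nu n^{-3/2}=\min(\nu^{-2s/d},n^{-1/2}).$$
Proposition 3·1 gives
$$R^--(2/n)^{1/2}\ge c\min(\nu^{-2s/d},n^{-1/2}).\tag{3·12}$$

It remains to treat $\nu^{-2s/d}>n^{-1/2}$. Then $\nu=n/B\ge\nu_1$, which forces $s<d/2$. Take $\delta=c_1\nu^{-2s/d}$ with $c_1$ small. Then $B\delta\le c_1$. Since $2s\ell\ge1$, we have $2sL\ge d$, and hence $n\delta^{L+1}\le c_1$.

Apply Proposition 3·2 with the responses rescaled by $v_0^{1/2}$. By (iii), $(v_0\delta)^{1/2}H\in\mathcal G_s$. This random curve with variance $v_0$ gives data within $\frac12$ in total variation of those from the zero curve with variance $v_0(1+\delta)$. Hence $R^-\ge c\nu^{-2s/d}$. By (3·12) the excess $R^--(2/n)^{1/2}$ is at least a constant multiple of $R^-$, and the theorem follows. □

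*Proof of Theorem* 2·2(b). Take $g_1=g_2=0$, unit variances, and $\sigma_{12}$ equal to $0$ or $cn^{-1/2}$. This gives the lower bound $cn^{-1/2}$ under any rule, which suffices if $s_2\ge d/2$.

Let $s_2<d/2$. As above we may assume that $B\le n/\nu_1$, where $\nu_1=n^{d/(2s_1+d)}$. Apply Proposition 3·2 with $s=s_2$. Put $\Lambda_0=1$ if $s_1\ge\frac12$ or $s_1=s_2$, and $\Lambda_0=(\log n)^{1/2}$ otherwise. Define
$$\tau_l=c_1(B/n)^{s_l/d}/\Lambda_0,\qquad\tau=(\tau_1,\tau_2)^{\rm T},\qquad\delta=|\tau|^2.$$
Then $B\delta\le2c_1^2$. When $\Lambda_0=1$ we have $2s_1L\ge d$, so that $n\delta^{L+1}\le2c_1^2$ also. In either case, for small $c_1$, (iii) shows that $g_l=\tau_lH$ belongs to its Hölder class.

Take $\Sigma=I_2$, and run the rule on the component of the response in the direction $\tau$. The orthogonal component is independent standard normal noise. The data are thus within $\frac12$ in total variation of those obtained with zero curves and $\Sigma=I_2+\tau\tau^{\rm T}$. The two values of $\sigma_{12}$ differ by
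$$\tau_1\tau_2=c_1^2(B/n)^{(s_1+s_2)/d}/\Lambda_0^2.\qquad\square$$

*Proof of Corollary* 2·1. The pairs of hypotheses just used also belong to the partial linear model. In each pair $\beta=0$ under the first hypothesis. Under the second, $\beta$ is the covariance divided by a variance lying in $[1,2]$. This proves the lower bound.

For the upper bound, write $T(Y_1,Y_2)$ for the covariance estimator of § 3·2. It is linear in $Y_2$, and in the stagewise case it is symmetric.

In the stagewise case, or if $g_X$ has exponent $s_1$, take $\hat\beta=T(X,Y)/T(X,X)$. Then
$$\hat\beta-\beta=T(X,Y-\beta X)/T(X,X),$$
and the numerator estimates zero with the accuracy of Theorem 2·2(a). The denominator is at least $\frac12-o_p(1)$. In the stagewise case this follows from the decomposition in Lemma 3·1. In the recursive case it follows from (3·2), since $T(X,X)=n^{-1}\sum(\eta_i+m_i)X_i$.

In the remaining case take $\hat\beta=T(Y,X)/T(X,X)$. The mean functions of $X$ and $Y$ both lie in a fixed Hölder class with exponent $s_1$, and that of $X$ also has exponent $s_2$. By § 3·2, the numerator and denominator estimate $\beta\,{\rm var}(\eta_i)$ and ${\rm var}(\eta_i)$ with the required accuracy. □
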